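# SPLITTING UNDER A STRICT BUDGET: THE OPTIMAL ERROR EXPONENT

Claude

*Autonomous unpublished manuscript*

We ask how reliable the splitting method can be made when the simulation must stop once its budget is spent. We work in the Bernoulli model of splitting, with deterministic trial costs bounded away from zero, and optimize the exponential rate at which the error probability decays with the budget. As the probability to be estimated tends to zero, we find the best rate over all thresholds, real sampling numbers and consistent estimators. A design tuned to the transition probabilities attains it. For an error by a factor $x$ in either direction, the normalized rate is $2\arcsin^2\frac{x-1}{x+1}$. It stays below $\pi^2/2$, whereas the fixed effort method reaches $\frac12\ln^2x$. For a relative error $\alpha<1$, on the other hand, slightly subcritical splitting is asymptotically as good as any consistent algorithm.

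## 1. INTRODUCTION

Splitting estimates a small probability $P$ by writing it as a product $P_1\cdots P_m$ of transition probabilities between thresholds. A particle that crosses the $i$th threshold is replaced by $R_i$ copies. The method is usually tuned through its variance, and this leads to critical branching (see Glasserman, Heidelberger, Shahabuddin, and Zajic [5]).

Lagnoux [9] carried out this optimization in a model where each transition is a Bernoulli trial of cost $h(P_i)$. For a mean cost $C$, the optimum has equal $P_i$ and $R_iP_i=1$. Its relative variance is about $\kappa L^2/C$, where

$$L=-\ln P,\qquad \kappa=\min_{y>0}\frac{h(e^{-y})(e^y-1)}{y^2}. \tag{1}$$

For $h=1$, $\kappa\approx1.544$. She then derived exponential confidence bounds for this design from the theory of Galton–Watson processes. Random sampling numbers and multidimensional thresholds are treated in [10] and [11], again at a given mean cost.

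However, the cost of a branching process is random, and the runs that give a wrong answer do not have a typical cost. This suggests a question. If the run must stop when it has spent $C$, what is the best confidence that splitting can give, and is $R_iP_i=1$ still the right choice?

We answer it in the model of [9], taking $h$ continuous and bounded away from zero and charging exactly $h(P_i)$ for each trial. Fix $0<x_-<1<x_+$ and call an estimate wrong if it falls outside $]x_-P,x_+P[$. The probability of a wrong estimate decays like $e^{-IC}$ as $C\to\infty$. We prove that the largest exponent $I$ available to splitting satisfies, as $P\to0$,

$$I\sim\frac{2D^2}{\kappa L^2},\qquad D=\min_{z\in\Gamma}|\operatorname{Log}z|, \tag{2}$$

where $\Gamma$ is the circle of the complex plane with diameter $[\sqrt{x_-},\sqrt{x_+}]$. If $z_*$ realizes the minimum, an asymptotically optimal design has equal transition probabilities and

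$$R_iP_i=|z_*|^{-2/m}. \tag{3}$$

Noninteger $R_i$ are handled by deterministic rounding. As in [9], the tuning depends on the transition probabilities.

*Example 1.1:* Take $(x_-,x_+)=(1/x,x)$. Critical branching is then optimal, and $2D^2=2\arcsin^2\frac{x-1}{x+1}<\pi^2/2$. Compare this with the fixed effort method, which gives each stage the same number of trials (see Garvels and Kroese [4]). Its variance is the same to first order, but it replaces $2D^2$ by $\frac12\ln^2x$, which is unbounded. No choice of thresholds, sampling numbers or consistent estimator closes this gap.

*Example 1.2:* Take $(x_-,x_+)=(1-\alpha,1+\alpha)$, the criterion of [9]. Critical branching is no longer optimal. The choice $R_iP_i=(1+\alpha)^{-1/m}$ gives $2D^2=\frac12\ln^2(1+\alpha)$, and no consistent algorithm, however adaptive, does better.

The comparison of estimators at a given computing time goes back to Glynn and Whitt [7]. Its large deviation version is due to Glynn and Juneja [6], who obtain the error asymptotics of a given estimator with random costs. For splitting, the closest work is that of Bréhier [2]. He proves large deviation principles for the adaptive and fixed effort algorithms in the idealized setting, at a speed given by the number of particles. To our knowledge, the exponent of branching splitting under a strict budget has not been optimized before, and (2), (3) and the gap of Example 1.1 are new. The general tools are classical: the method of types [3], Bahadur's change of measure [1], and exponential martingales.

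Section 2 sets up the model and states the results. Section 3 computes the exponent of a given design and bounds it uniformly over all designs. Section 4 attains this bound by means of the Laplace transform. Section 5 discusses the limits of the analysis.

## 2. SPLITTING MODEL WITH A STRICT BUDGET

### 2.1. Description of the Algorithm

There are $m$ stages ($m=M+1$ in the notation of [9]). A trial at stage $i$ succeeds with probability $P_i\in\,]0,1[$, independently of the past, and costs $h_i=h(P_i)$. The function $h$ is continuous on $]0,1[$ and $\inf h>0$. The minimum in (1) is therefore positive and is attained at some $y_*>0$.

A *design* consists of $m$, of probabilities $P_1,\dots,P_m$ with product $P$, and of positive real numbers $R_1,\dots,R_{m-1}$. Let $n_i$ and $N_i$ be the current numbers of trials and successes at stage $i$. The next trial is made at the highest stage $i+1$ such that $n_{i+1}<R_iN_i$, and at stage 1 if there is none. The run stops just before the first trial that would take its cost above $C$. For $C\ge h_1$, the estimator is

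$$\hat P_C=\frac{N_m}{n_1R_1\cdots R_{m-1}}. \tag{4}$$

For integer $R_i$, this is the algorithm of [9], with the trees explored depth first, one after the other, until the budget runs out.

The quantity $R_iN_i-n_{i+1}$ decreases by 1 only when it is positive, and increases by $R_i$ only when it is nonpositive. Thus, at all times,

$$-1<R_iN_i-n_{i+1}\le R_i. \tag{5}$$

More generally, an *algorithm* is any rule that chooses the stage of each trial from the past outcomes, spends at most $C$, and returns an estimate. Write $\mathbb P_Q$ for the law of the run when the success probabilities are $Q=(Q_1,\dots,Q_m)$, the rule and the costs $h_i$ being unchanged. The algorithm is *consistent* if, for every $Q\in\,]0,1[^m$, its estimate tends to $Q_1\cdots Q_m$ in $\mathbb P_Q$-probability as $C\to\infty$. It may be tuned to the true $P_i$, but consistency prevents it from simply returning $P$. The *error exponent* of an algorithm is

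$$\limsup_{C\to\infty}-\frac1C\ln\mathbb P\big(\text{estimate}\notin\,]x_-P,x_+P[\,\big).$$

### 2.2. Main Results

Put

$$b_\pm=\tfrac12\ln x_\pm,\qquad b=\min(b_+,-b_-),\qquad a=\tfrac12(b_+-b_-),\qquad \gamma(x)=\arcsin\frac{|x-1|}{x+1}.$$

For real $s$, let $\mathcal D_s$ be the design

$$m=\lceil L/y_*\rceil,\qquad P_i=p=e^{-L/m},\qquad R_i=R=e^{-2s/m}/p. \tag{6}$$

Thus $\mathcal D_0$ is the critical design of [9], up to rounding. Let $z_*$ be any minimizer in (2), and let $s_*=\ln|z_*|$.

**THEOREM 2.1:** *Fix $0<x_-<1<x_+$.*

1. *Let $I^*(P)$ be the supremum of the error exponent of $\hat P_C$ over all designs. Then $\kappa L^2I^*(P)\to2D^2$ as $P\to0$. The same holds if $\hat P_C$ may be replaced by any consistent estimator computed from the same trials.*
2. *For every $\varepsilon>0$ there is a constant $K$ such that, for all small enough $P$ and all $C\ge h(p)$, the design $\mathcal D_{s_*}$ satisfies*
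$$\mathbb P\big(\hat P_C\notin\,]x_-P,x_+P[\,\big)\le K\exp\Big(-\frac{(2D^2-\varepsilon)\,C}{\kappa L^2}\Big).$$
3. *We always have $D<\pi/2$. If $(x_-,x_+)=(1/x,x)$, then $D=\gamma(x)$ and one can take $s_*=0$.*

**THEOREM 2.2:** *Fix $0<x_-<1<x_+$ and let $P\to0$.*

1. *The supremum of the error exponent over all thresholds and all consistent algorithms is equivalent to $2b^2/(\kappa L^2)$. The fixed effort method attains this value.*
2. *We have $D\le b$, with equality if and only if $b\le\tanh a$. Equality holds for $x_\pm=1\pm\alpha$ with $0<\alpha<1$, and then one can take $s_*=\frac12\ln(1+\alpha)$.*
3. *The error exponent of $\mathcal D_0$ is equivalent to $2\min(\gamma(x_-),\gamma(x_+))^2/(\kappa L^2)$. This is equivalent to $I^*(P)$ if and only if $x_-x_+=1$.*

## 3. STUDY OF THE ERROR EXPONENT

### 3.1. Exponent of a Given Design

Let $d(q|p)=q\ln\frac qp+(1-q)\ln\frac{1-q}{1-p}$. For any algorithm, any $Q\in\,]0,1[^m$, and any event $E$ determined by the run,

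$$\mathbb P_Q(E)\ln\frac1{\mathbb P(E)}\le\sum_{i=1}^m\mathbb E_Q(n_i)\,d(Q_i|P_i)+\ln2. \tag{7}$$

Indeed, the sum is the relative entropy between the two laws of the run. It is at least $d(\mathbb P_Q(E)\,|\,\mathbb P(E))$ (see [8, Lemma 1]), and $d(q|p)\ge q\ln(1/p)-\ln2$.

For a design and $Q\in[0,1]^m$, define

$$w_i(Q)=\prod_{j<i}R_jQ_j,\qquad J(Q)=\frac{\sum_iw_i(Q)\,d(Q_i|P_i)}{\sum_iw_i(Q)\,h_i}.$$

The function $J$ is continuous, since $w_1=1$. We say that a number is *beyond* $xP$ if it is at least $xP$ when $x>1$, and at most $xP$ when $x<1$. Let $E_C(x)$ be the event that $\hat P_C$ is beyond $xP$.

**PROPOSITION 3.1:** *For every design and every $x\ne1$ with $0<xP<1$,*

$$\lim_{C\to\infty}-\frac1C\ln\mathbb P(E_C(x))=I(x):=\min\{J(Q):Q_1\cdots Q_m\text{ is beyond }xP\}.$$

*For any other consistent estimator computed from the same trials, the corresponding upper limit is at most $I(x)$.*

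PROOF: **Upper bound on the probability**: Fix the final counts $(n_i,N_i)_{i\le m}$ and put $q_i=N_i/n_i$, with $q_i=P_i$ if $n_i=0$. On every run with these counts, the likelihood ratio of $\mathbb P$ to $\mathbb P_q$ is $\exp(-\sum_in_id(q_i|P_i))$. This number therefore bounds the probability of the counts. There are only polynomially many possible counts, so it suffices to consider the most likely one in $E_C(x)$.

From any sequence $C\to\infty$, extract a subsequence along which $n_i/C\to\nu_i$ and $q_i\to Q_i$. By (5), $\nu_{i+1}=R_iQ_i\nu_i$. By the stopping rule, $\sum_i\nu_ih_i=1$. Hence

$$\nu_i=\frac{w_i(Q)}{\sum_jw_j(Q)h_j},\qquad \hat P_C\to Q_1\cdots Q_m,\qquad\frac1C\sum_in_id(q_i|P_i)\to J(Q).$$

The product $Q_1\cdots Q_m$ is beyond $xP$, so $\liminf-C^{-1}\ln\mathbb P(E_C(x))\ge I(x)$.

Now $J$ vanishes only at $(P_1,\dots,P_m)$, so $I(x)>0$. The argument applies to arbitrary success probabilities and positive costs. Consequently $\hat P_C$ is consistent.

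**Lower bound on the probability**: Take $Q\in\,]0,1[^m$ with product strictly beyond $xP$. Wald's identity gives $\mathbb E_QN_i=Q_i\mathbb E_Qn_i$. With (5), we get

$$\mathbb E_Qn_i=w_i(Q)\,\mathbb E_Qn_1+O(1)\qquad(C\to\infty). \tag{8}$$

Since $\sum_ih_in_i\le C$, the right-hand side of (7) is at most $CJ(Q)+O(1)$. Let $E$ be the event that a given consistent estimator is beyond $xP$. Then $\mathbb P_Q(E)\to1$, so $\limsup-C^{-1}\ln\mathbb P(E)\le J(Q)$. Such $Q$ are dense in the set defining $I(x)$, which ends the proof. ■

In particular, the error exponent of a design is $\min(I(x_-),I(x_+))$.

*Remark 3.1:* The lower bound uses the splitting rule only through (8). By Wald's identity, (8) also holds when i.i.d. trees with bounded random sampling numbers, drawn independently of the trials, are explored in turn. One replaces $R_1\cdots R_i$ by its expectation. The upper bound on exponents in Theorem 2.1 therefore covers such schemes too.

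### 3.2. Perturbation of the Transition Probabilities

The next estimate is uniform in the number and the positions of the thresholds.

**LEMMA 3.2:** *Let $u$ be a positive $C^1$ function on $[0,1]$ and let $g=u'/u$. Given $P_1,\dots,P_m$ with product $e^{-L}$, put*

$$t_0=0,\qquad t_i=-\frac{\ln(P_1\cdots P_i)}L,\qquad Q_i=P_i\frac{u(t_i)^2}{u(t_{i-1})^2}.$$

*There is a function $\eta(L)\to0$, depending only on $u$ and $h$, such that for $L>2\max|g|$ we have $Q_i\in\,]0,1[$ and*

$$d(Q_i|P_i)\le\big(2g(t_{i-1})^2+\eta(L)\big)\frac{h_i}{\kappa L^2}\qquad\text{for all }i. \tag{9}$$

PROOF: Let $G=\max|g|$, $y_i=-\ln P_i$, and $\delta_i=\ln(Q_i/P_i)=2\int_{t_{i-1}}^{t_i}g$. Since $t_i-t_{i-1}=y_i/L$, we have $|\delta_i|\le2Gy_i/L<y_i$. Hence $Q_i\in\,]0,1[$. All the error terms below depend only on $u$, $h$ and $L$.

Suppose first that $y_i\le\sqrt L$. Taylor's formula gives

$$d(Q_i|P_i)=\frac{(Q_i-P_i)^2}{2q(1-q)},\qquad q=P_i^\lambda,\quad|\lambda-1|\le\frac{2G}L.$$

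Here $q/P_i=1+O(L^{-1/2})$ and $Q_i-P_i=P_i\delta_i(1+O(L^{-1/2}))$. By concavity of $y\mapsto1-e^{-y}$, the ratio $(1-q)/(1-P_i)$ lies between $\lambda$ and 1. By uniform continuity of $g$, we have $\delta_i=2(y_i/L)(g(t_{i-1})+o(1))$. Therefore

$$d(Q_i|P_i)=\big(2g(t_{i-1})^2+o(1)\big)\frac{y_i^2}{(e^{y_i}-1)L^2}.$$

By (1), $y_i^2/(e^{y_i}-1)\le h_i/\kappa$, and (9) follows.

Suppose now that $y_i>\sqrt L$. Since $|\delta_i|\le2G$,

$$d(Q_i|P_i)\le\frac{(Q_i-P_i)^2}{P_i(1-P_i)}\le\frac{e^{4G}}{e^{\sqrt L}-1}.$$

This is $o(1)\,h_i/L^2$, because $\inf h>0$. ■

For this $Q$, the product $Q_1\cdots Q_m$ equals $Pu(1)^2/u(0)^2$. Moreover, $w_i(Q)h_i=\omega_iu(t_{i-1})^2/u(0)^2$, where the weights $\omega_i=h_i\prod_{j<i}R_jP_j$ do not depend on $u$. Thus, for every design,

$$\kappa L^2J(Q)\le2\,\frac{\sum_i\omega_i\,u'(t_{i-1})^2}{\sum_i\omega_i\,u(t_{i-1})^2}+\eta(L). \tag{10}$$

### 3.3. Bounds Valid for All Designs

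A design acts on the ratio in (10) through the weights $\omega_i$. We construct two perturbations, one upward and one downward, such that no weights make both ratios large.

For $0\le\varphi\le\pi/2$, put

$$A(\varphi)=\sqrt{x_-}\cos\varphi+\mathrm i\sqrt{x_+}\sin\varphi,\qquad z(\varphi)=e^{-\mathrm i\varphi}A(\varphi)=\frac{\sqrt{x_+}+\sqrt{x_-}}2-\frac{\sqrt{x_+}-\sqrt{x_-}}2e^{-2\mathrm i\varphi}.$$

The point $z(\varphi)$ runs over the upper half of $\Gamma$. For $0<\varphi<\pi/2$, let $\zeta=\operatorname{Log}z(\varphi)$ and consider the logarithmic spiral

$$Z(t)=e^{\mathrm i\varphi+\zeta t}=u_-(t)+\mathrm i\,u_+(t),\qquad0\le t\le1. \tag{11}$$

Its argument moves linearly from $\varphi$ to $\arg A(\varphi)$, both in $]0,\pi/2[$. Hence $u_-$ and $u_+$ are positive. Since $Z(1)=A(\varphi)$ and $Z'=\zeta Z$,

$$u_\pm(1)^2=x_\pm u_\pm(0)^2,\qquad u_-'^{\,2}+u_+'^{\,2}=|\zeta|^2(u_-^2+u_+^2). \tag{12}$$

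**PROPOSITION 3.3:** *As $P\to0$:*

1. *Uniformly over all designs, $\kappa L^2\min(I(x_-),I(x_+))\le2D^2+o(1)$.*
2. *Uniformly over all thresholds and consistent algorithms, $\kappa L^2$ times the error exponent is at most $2b^2+o(1)$.*

PROOF: 1. Apply Lemma 3.2 to $u_\pm$. We obtain vectors $Q^\pm$ with products $x_\pm P$, so $I(x_\pm)\le J(Q^\pm)$. Consider the two ratios given by (10). By (12), the sum of their numerators is $|\zeta|^2$ times the sum of their denominators. One of the ratios is therefore at most $|\zeta|^2$. This gives the bound $2|\zeta|^2+o(1)$ for each fixed $\varphi$. Finally, the infimum of $|\zeta|$ over $0<\varphi<\pi/2$ is $D$.

2. Take $\beta>b_+$ or $\beta<b_-$, and $u(t)=e^{\beta t}$. Then $Q_1\cdots Q_m=e^{2\beta}P$ lies outside $[x_-P,x_+P]$, so the $\mathbb P_Q$-probability of a wrong estimate tends to 1. By (9) and $\sum_ih_in_i\le C$, the sum in (7) is at most $C(2\beta^2+\eta(L))/(\kappa L^2)$. Let $P\to0$, and then let $|\beta|$ decrease to $b$. ■

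## 4. LAPLACE TRANSFORM AND OPTIMIZATION

### 4.1. A Confidence Bound

As in [9], we propagate the Laplace transform from one threshold to the next. Here it must also record the cost. When $m$ is large, the recursion is governed by the Riccati equation

$$f'=-f^2+2sf-\rho^2. \tag{13}$$

We say that a pair $(s,\rho)$ with $\rho>0$ is *admissible for* $x$ if (13) has a solution on $[0,1]$ such that

$$(x-1)f(1)\ge0\qquad\text{and}\qquad f(0)\le xe^{-2s}f(1). \tag{14}$$

**PROPOSITION 4.1:** *Let $(s,\rho)$ be admissible for $x\ne1$. There are a constant $K$ and numbers $\mu=\mu(P)$, with $\kappa L^2\mu\to2\rho^2$ as $P\to0$, such that the design $\mathcal D_s$ satisfies*

$$\mathbb P(E_C(x))\le Ke^{-\mu C}$$

*for all small enough $P$ and all $C\ge h(p)$.*

PROOF: As $P\to0$, we have $m\to\infty$ and $p\to e^{-y_*}$. In particular, $R>1$ eventually. By continuity of $h$,

$$\frac{(1-p)h(p)m^2}p\sim\kappa L^2. \tag{15}$$

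Put

$$\Lambda(\theta)=\ln(1-p+pe^\theta),\qquad c=\frac2{1-p},\qquad\theta_i=\frac cmf\Big(\frac im\Big),\quad0\le i\le m.$$

We have $\Lambda(\theta)=p\theta+\frac12p(1-p)\theta^2+O(|\theta|^3)$ and $Rp=e^{-2s/m}$. With $f$ evaluated at $i/m$, and uniformly in $1\le i\le m$,

$$R\Lambda(\theta_i)=\frac cm\Big[f+\frac{f^2-2sf}m\Big]+O(m^{-3}).$$

On the other hand, (13) gives

$$\theta_{i-1}=\frac cm\Big[f+\frac{f^2-2sf+\rho^2}m\Big]+O(m^{-3}).$$

Define

$$\mu=\min_{1\le i\le m}\frac{\theta_{i-1}-R\Lambda(\theta_i)}{R\,h(p)}=\frac{c\rho^2m^{-2}+O(m^{-3})}{R\,h(p)}.$$

By (15), $\kappa L^2\mu\to2\rho^2$. In particular, $\mu>0$ for small $P$.

The process $W=\exp\sum_{i=1}^m\big(\theta_iN_i-\Lambda(\theta_i)n_i\big)$, indexed by the number of trials, is a martingale of mean 1. The stopping time is bounded, so $\mathbb EW=1$ at the end of the run. Since $-\Lambda(\theta_i)\ge\mu h(p)-\theta_{i-1}/R$,

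$$\ln W\ge\mu h(p)\sum_{i=1}^mn_i+\Big(\theta_mN_m-\frac{\theta_0n_1}R\Big)+\sum_{i=1}^{m-1}\theta_i\,\frac{RN_i-n_{i+1}}R. \tag{16}$$

We bound the three terms at the end of the run.

- The first is at least $\mu(C-h(p))$, by the stopping rule.
- The third is at least $-c\max|f|$, by (5).
- The second is nonnegative on $E_C(x)$. Indeed, the first condition in (14) gives $\theta_m\hat P_C\ge\theta_mxP$ on this event. Since $PR^m=e^{-2s}$, the second condition then gives
$$\theta_mN_m=\theta_m\hat P_C\,n_1R^{m-1}\ge xe^{-2s}\theta_m\frac{n_1}R\ge\frac{\theta_0n_1}R.$$

Markov's inequality yields $\mathbb P(E_C(x))\le\exp\big(c\max|f|+\mu h(p)-\mu C\big)$. The first two terms in the exponent stay bounded as $P\to0$. ■

Together, Propositions 3.3 and 4.1 imply that

$$(s,\rho)\text{ admissible for both }x_-\text{ and }x_+\quad\Longrightarrow\quad\rho\le D. \tag{17}$$

### 4.2. Solutions of the Riccati Equation

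If $u>0$ solves $u''-2su'+\rho^2u=0$, then $f=u'/u$ solves (13). We shall also use the equation of $\Gamma$ in the coordinates $z=e^{s+\mathrm ik}$, $|k|<\pi/2$:

$$\cosh\Big(s-\frac{b_++b_-}2\Big)=\cosh a\,\cos k. \tag{18}$$

It follows from $|z|^2-(e^{b_+}+e^{b_-})\operatorname{Re}z+e^{b_++b_-}=0$.

**PROPOSITION 4.2:**

1. *For every $x\neq1$, the pair $(0,\gamma(x))$ is admissible for $x$.*
2. *If $s\in\{b_-,b_+\}$ and $|s|\le\tanh a$, then $(s,|s|)$ is admissible for both $x_-$ and $x_+$.*
3. *If $e^s$ is a minimizer in (2), with $s\in\{b_-,b_+\}$, then $|s|\le\tanh a$.*
4. *The pair $(s_*,D)$ is admissible for both $x_-$ and $x_+$.*

PROOF: 1. Put

$$\varphi=\arctan x^{-1/2},\qquad k=\frac\pi2-2\varphi,\qquad u(t)=\sin(\varphi+kt). \tag{19}$$

Then $\sin k=(x-1)/(x+1)$, so $|k|=\gamma(x)$ and $k$ has the sign of $x-1$. The function $u$ is positive, with $u(0)=\sin\varphi$ and $u(1)=\cos\varphi$. For $f=u'/u$ we get $f(0)=k\sqrt x$ and $f(1)=k/\sqrt x$, which gives (14).

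2. For the endpoint $x=e^{2s}$, take $f\equiv s$. For the other endpoint $x=e^{2s'}$, put $\tau=e^{s'-s}-1>-1$ and

$$f(t)=s+\frac\tau{1+\tau t}.$$

This solves (13) with $\rho=|s|$. The number $\tau$ has the sign of $x-1$, and $|\tau/(2+\tau)|=\tanh a\ge|s|$. Since $|\tau/(1+\tau)|>|\tau/(2+\tau)|$, the value $f(1)$ has the sign of $\tau$. Finally, $xe^{-2s}=(1+\tau)^2$, so

$$xe^{-2s}f(1)-f(0)=\tau(2+\tau)\Big(s+\frac\tau{2+\tau}\Big)\ge0.$$

3. By (18), near the point $e^{b_\pm}$ of $\Gamma$ we have $\ln|z|=b_\pm\mp k^2/(2\tanh a)+O(k^4)$. Hence

$$|\operatorname{Log}z|^2=b_\pm^2+k^2\Big(1-\frac{|b_\pm|}{\tanh a}\Big)+O(k^4).$$

A minimum at $k=0$ requires $|b_\pm|\le\tanh a$.

4. If $z_*$ is real, use parts 2 and 3. Otherwise, by symmetry, we may assume that $z_*=z(\varphi)$ with $0<\varphi<\pi/2$. Write $\zeta=\operatorname{Log}z_*=s+\mathrm ik$, so that $s=s_*$ and $|\zeta|=D$. The functions $u_\pm$ of (11) solve $u''-2su'+D^2u=0$. Thus $f_\pm=u_\pm'/u_\pm$ solve (13) with $\rho=D$. Put

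$$\Delta_\pm=e^{-2s}u_\pm(1)u_\pm'(1)-u_\pm(0)u_\pm'(0)=u_\pm(0)^2\big(x_\pm e^{-2s}f_\pm(1)-f_\pm(0)\big).$$

We show that $\Delta_\pm=0$. First, $e^{-2st}(u_-u_-'+u_+u_+')=e^{-2st}\operatorname{Re}(\bar ZZ')=s$ is constant. Hence

$$\Delta_++\Delta_-=0. \tag{20}$$

Second, $\varphi$ minimizes $|\operatorname{Log}A(\varphi)-\mathrm i\varphi|^2$, so $\operatorname{Re}(\bar\zeta A'/A)=\operatorname{Re}(\bar\zeta\,\mathrm i)=k$. At this $\varphi$,

$$A'=-\tan\varphi\;u_-(1)+\mathrm i\cot\varphi\;u_+(1),\qquad\frac{\bar\zeta}A=e^{-2s}\,\overline{Z'(1)}.$$

Therefore

$$k=e^{-2s}\big(\cot\varphi\;u_+u_+'-\tan\varphi\;u_-u_-'\big)(1).$$

From $Z(0)=e^{\mathrm i\varphi}$ and $Z'(0)=\zeta e^{\mathrm i\varphi}$, we also have $k=\big(\cot\varphi\;u_+u_+'-\tan\varphi\;u_-u_-'\big)(0)$. Subtracting gives

$$\cot\varphi\;\Delta_+-\tan\varphi\;\Delta_-=0. \tag{21}$$

By (20) and (21), $\Delta_\pm=0$. So the second condition of (14) holds with equality, and $f_\pm(0)$ and $f_\pm(1)$ have the same sign. The function $f_\pm$ is monotone, because $f_\pm'=-(f_\pm-s)^2-k^2$. It therefore keeps that sign on $[0,1]$. Since $\int_0^1f_\pm=\frac12\ln x_\pm$, this is the sign of $x_\pm-1$. ■

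### 4.3. Proofs of the Main Results

PROOF OF THEOREM 2.1: Part 2 follows from Propositions 4.1 and 4.2(4), by adding the two tails. It gives $\liminf\kappa L^2I^*(P)\ge2D^2$. Propositions 3.1 and 3.3(1) give the reverse inequality for all consistent estimators. This proves part 1.

The circle $\Gamma$ meets the unit circle at a point with positive real part, so $D<\pi/2$. Now let $(x_-,x_+)=(1/x,x)$. Since $\gamma(1/x)=\gamma(x)$, Proposition 4.2(1) and (17) give $D\ge\gamma(x)$. Moreover, $\cos\gamma(x)=2\sqrt x/(1+x)=1/\cosh a$, so $e^{\mathrm i\gamma(x)}\in\Gamma$ by (18). This proves part 3. ■

PROOF OF THEOREM 2.2: 1. The upper bound is Proposition 3.3(2). For the lower bound, take $m$ and $p$ as in (6), make $n=\lfloor C/(mh(p))\rfloor$ trials at each stage, and return $\prod_i(N_i/n)$. This algorithm is consistent; its large deviations are studied in [2]. By the counting argument of Proposition 3.1, its exponent is at least

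$$\frac1{mh(p)}\min\Big\{\sum_id(q_i|p):\ \Big|\sum_i\ln\frac{q_i}p\Big|\ge2b\Big\}.$$

Taking all the $q_i$ equal shows that the minimum is $O(1/m)$. By Pinsker's inequality, a minimizer satisfies $\max_i|q_i-p|=O(m^{-1/2})$. Hence, uniformly in $i$,

$$d(q_i|p)=(1+o(1))\frac p{2(1-p)}\ln^2\frac{q_i}p.$$

The Cauchy–Schwarz inequality gives $\sum_i\ln^2(q_i/p)\ge4b^2/m$. By (15), the exponent is at least $(2b^2+o(1))/(\kappa L^2)$.

2. The points $e^{b_\pm}$ lie on $\Gamma$, so $D\le b$. If $D=b$, then $b\le\tanh a$ by Proposition 4.2(3). The converse follows from Proposition 4.2(2) and (17). For $x_\pm=1\pm\alpha$,

$$b=b_+=\tfrac12\ln(1+\alpha)<\frac\alpha2\le\frac{2\alpha}{(\sqrt{1+\alpha}+\sqrt{1-\alpha})^2}=\tanh a.$$

3. For $\mathcal D_0$ and $x\neq1$, Propositions 4.1 and 4.2(1) give $\liminf\kappa L^2I(x)\ge2\gamma(x)^2$. For the reverse inequality, apply (10) to the function $u$ of (19), which satisfies $u(1)^2=xu(0)^2$. The weights $\omega_i$ are equal and $t_i=i/m$, so the ratio in (10) tends to $\int u'^2/\int u^2$. This limit equals $k^2=\gamma(x)^2$, because

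$$\int_0^1(u'^2-k^2u^2)=\big[uu'\big]_0^1=0.$$

Thus $\kappa L^2I(x)\to2\gamma(x)^2$, which gives the stated exponent.

It remains to compare $D$ with

$$\gamma_0:=\min(\gamma(x_-),\gamma(x_+))=\arcsin(\tanh b)=\int_0^b\frac{dt}{\cosh t}<b.$$

They are equal if $x_-x_+=1$, by Theorem 2.1(3). Otherwise, let $\Gamma'$ be the circle with diameter $[e^{-b},e^b]$. On $\Gamma'$ we have $|\operatorname{Log}z|\ge\gamma_0$, again by Theorem 2.1(3). The circle $\Gamma'$ lies inside $\Gamma$ and touches it at a single real point, where $|\operatorname{Log}z|=b>\gamma_0$. For any other $z\in\Gamma$, the path $t\mapsto z^t$ starts inside $\Gamma'$ and crosses it at some $t_0<1$. So $|\operatorname{Log}z|\ge\gamma_0/t_0>\gamma_0$. Hence $D>\gamma_0$. ■

### 4.4. Comparison with a Budget in the Mean

Suppose, as in [9], that $R=e^{y_*}$ is an integer, that $p=1/R$ and $P=p^m$, and that the number $N$ of initial particles is fixed. Only the mean cost $Nmh(p)$ then equals $C$.

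Put $\theta_m=cv/m$ and $\theta_{i-1}=R\Lambda(\theta_i)$. The number of hits of one tree has log-Laplace transform $\theta_0/R$ at $\theta_m$. By Cramér's theorem, the exponent of a deviation beyond $xP$ is

$$\sup_v\frac{x\theta_m-\theta_0}{Rmh(p)}.$$

The recursion is an Euler scheme for $f'=-f^2$, so $m\theta_0/c\to v/(1-v)$ for $v<1$. Since $x\theta_m-\theta_0$ is concave in $v$, the exponent multiplied by $\kappa L^2$ tends to

$$2\sup_{v<1}\Big(xv-\frac v{1-v}\Big)=2(\sqrt x-1)^2.$$

This is the linear fractional limit behind the bounds of [9, Sect. 4].

The two notions of budget differ in both directions. For a relative error $\alpha$, the mean budget gives $2(\sqrt{1+\alpha}-1)^2$, which exceeds $\frac12\ln^2(1+\alpha)$. By Theorem 2.2, no consistent algorithm that really spends at most $C$ can reach this value. For an error by a factor $x>1$, the mean budget gives $2(1-x^{-1/2})^2$. This is less than $2\gamma(x)^2$, because $e^{-t}<1/\cosh t$ for $t>0$. In that case, stopping on the cost improves the exponent.

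*Example 4.1:* The table gives the limit of $\kappa L^2$ times the error exponent. The last three columns are for a strict budget.

| $(x_-,x_+)$ | $N$ fixed, mean budget | Critical splitting | Best splitting | Best consistent algorithm |
|---|---|---|---|---|
| $(0.5,\ 1.5)$ | 0.101 | 0.081 | 0.082 | 0.082 |
| $(0.1,\ 10)$ | 0.94 | 1.84 | 1.84 | 2.65 |
| $(0.01,\ 10)$ | 1.62 | 1.84 | 2.38 | 2.65 |
| $(0.01,\ 100)$ | 1.62 | 3.76 | 3.76 | 10.60 |

## 5. CONCLUSION

Under a strict budget, the error exponent separates two methods that have the same variance to first order. A splitting run that underestimates $P$ has few particles at the high thresholds, and one that overestimates it has few at the low thresholds. The sampling numbers can compensate for one of these effects, but in general not for both. The loss is measured by $D/b$, and it disappears exactly when $b\le\tanh a$.

Our analysis has three limitations. First, the trials are independent Bernoulli variables with deterministic costs. It does not cover transition probabilities that depend on the entrance state. Second, (3) changes each sampling number by a relative amount of order $1/m$, so using it requires accurate knowledge of the $P_i$. The upper bounds on the exponent hold however the design was obtained. Third, the confidence bound of Theorem 2.1(2) is uniform in the budget, but its optimality is proved by letting $C\to\infty$ for each fixed design. We have not determined the best design when $C$ is only a bounded multiple of $L^2$.
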